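# Viscosity Weights Can Be Adapted to Every Fair Order for Three Inverse Strongly Monotone Variational Inequalities in Hilbert Space, but Not for Four

Claude

*Autonomous unpublished manuscript*

We study a viscosity method for a consistent system of $M$ inverse strongly monotone variational inequalities and $M$ nonexpansive fixed point problems in a real Hilbert space. Each step treats one inequality, and the order is only assumed to be fair: every index occurs infinitely often. We cut the order into sweeps, the shortest consecutive blocks containing all indices. For $M\le3$, with the other parameters in compact subsets of their usual ranges, the method converges strongly in every fair order if the total viscosity weights of the sweeps tend to zero, are not summable, and do not concentrate on sparse sets. For $M=3$ in infinite dimensions, the last condition is necessary for convergence in all problems and orders. For $M\ge4$, every infinite-dimensional Hilbert space carries one problem and one fair order for which, with the other parameters fixed, no nonsummable weights work. As an application we obtain a mean ergodic theorem, along sweeps, for fair products of three firmly nonexpansive mappings or four convex projections with a common fixed point. It fails for four firmly nonexpansive mappings.

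## 1. Introduction

Let $H$ be a real Hilbert space, $W\subset H$ a nonempty closed convex set, and $P_W$ the nearest point projection. For $F:W\to H$, write $\mathrm{VI}(F,W)$ for the set of $t\in W$ with $\langle Ft,s-t\rangle\ge0$ for all $s\in W$. Given nonexpansive $S_l:W\to W$ and inverse strongly monotone $F_l:W\to H$, we seek a point of
$$\mathcal F=\bigcap_{l=1}^M\big(\operatorname{Fix}S_l\cap \mathrm{VI}(F_l,W)\big),$$
which is always assumed nonempty.

The basic strongly convergent scheme for a family $T_1,\dots,T_M$ is
$$s_{p+1}=a_pu+(1-a_p)T_{l(p)}s_p. \tag{1}$$
Halpern [1] and Wittmann [2] studied one mapping, and Bauschke [3] studied the cyclic order. Moudafi [4], Yamada [5], and Marino and Xu [6] replaced the anchor $u$ by more general operators. Takahashi and Toyoda [7] coupled a fixed point problem with a variational inequality.

Husain and Singh [8] combined these ideas in the scheme
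$$\begin{aligned}t_{p,0}&=s_p,\qquad t_{p,i}=b_{p,i}S_is_p+(1-b_{p,i})t_{p,i-1},\\ s_{p+1}&=a_p\zeta g(s_p)+c_ps_p+\big((1-c_p)I-a_pG\big)P_W(t_{p,l}-\theta_lF_lt_{p,l}),\end{aligned}\tag{2}$$
where $g$ is a contraction and $G$ is strongly positive. Their weights satisfy $a_p\to0$, $\sum a_p=\infty$ and $\sum|a_{p+1}-a_p|<\infty$. The index $l$ in the last line is left free. If it is held fixed, only one inequality is consulted and the limit need not lie in $\mathcal F$ (Section 4). So the scheme needs an order $l=l(p)$, and the least one can ask is that every index occur infinitely often.

Strong convergence of such methods is known when every index recurs within a bounded number of steps [9–11]. Arbitrary fair orders have been studied mainly without the viscosity term. Products of finitely many orthogonal projections then converge weakly [12], but not always in norm [13]. Dye and Reich [14] proved weak convergence for projections onto three convex sets; see [15, 16] for further partial results.

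We ask whether the weights $a_p$ can be adapted to an arbitrary fair order. Under the parameter assumptions of Algorithm 5, the answer is as follows.

* For $M\le3$ they can. It suffices to impose the above conditions on the *total weights of the sweeps*. For example, use weight $1/k$ at the step that completes the $k$th sweep and weight $0$ elsewhere (Theorem 8). This rule needs no advance knowledge of the order.
* For $M=3$ and $\dim H=\infty$, we determine exactly which nonsummable sequences of totals in $[0,1]$ work for all problems and orders (Theorem 12).
* For $M\ge4$ and $\dim H=\infty$ they cannot. There are firmly nonexpansive mappings, an anchor and a fair order for which (1) fails for *every* nonsummable sequence of weights in $[0,1]$ (Theorem 11).

The convergence proof compares the norms of successive weak limits, as in [14, 16]. The new step is a bound on the number of exceptional sweeps. The counterexamples start from a slowly turning, weakly null curve, a device of Genel and Lindenstrauss [17] and Hundal [18] that was recently used again in [19]. We perturb that curve so that three mappings can follow it and then return to its beginning with arbitrarily small loss.

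## 2. Preliminaries

**Definition 1.** A mapping $F$ is *$\varepsilon$-inverse strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\varepsilon\|Fx-Fy\|^2$. A mapping $T$ is *firmly nonexpansive* if $I-T$ is $1$-inverse strongly monotone. A set $\mathcal A\subset H\times H$ is *monotone* if $\langle x-\tilde x,v-\tilde v\rangle\ge0$ for all $(x,v),(\tilde x,\tilde v)\in\mathcal A$.

**Lemma 2** (see [20] for (a)–(c) and [21] for (d)).

(a) If $S:W\to W$ is nonexpansive, then $\operatorname{Fix}S$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.

(b) If $F$ is $\varepsilon$-inverse strongly monotone and $0<\theta<2\varepsilon$, then $U=P_W(I-\theta F)$ is nonexpansive and $\operatorname{Fix}U=\mathrm{VI}(F,W)$. For some $\kappa>0$, $\|Ux-z\|^2\le\|x-z\|^2-\kappa\|x-Ux\|^2$ whenever $Uz=z$.

(c) If $\mathcal A$ is monotone, there is a firmly nonexpansive $T:H\to H$ with $T(x+v)=x$ for all $(x,v)\in\mathcal A$.

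(d) If $0\le E_{p+1}\le(1-a_p)E_p+a_p\delta_p$, with $a_p\in[0,1]$, $\sum a_p=\infty$ and $\limsup\delta_p\le0$, then $E_p\to0$.

**Definition 3.** An order $l:\mathbb N\to\{1,\dots,M\}$ is *fair* if it takes every value infinitely often. Put $p_1=1$, and let $p_{k+1}$ be the least integer such that every index occurs in $[p_k,p_{k+1})$. This block is the *$k$th sweep*. A *run* is a maximal block of equal indices.

The order has *bounded type* if, for some $D$, every sweep splits into at most $D$ consecutive pieces, each using at most two indices.

For weights $a_p\ge0$, put $\alpha_k=\sum_{p_k\le p<p_{k+1}}a_p$ and
$$\sigma_K=\limsup_{n\to\infty}\ \sup_S\sum_{k\in S}\alpha_k .$$
Here $S$ ranges over the finite subsets of $[n,\infty)$ that are $K$-separated (distinct elements differ by at least $K$) and satisfy $\sum_{k=\min S}^{\max S}\alpha_k\le1$. Our conditions are:

**(C1)** $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$;

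**(C2)** $\sigma_K\to0$ as $K\to\infty$.

**Remark 4.** The last index of a sweep does not occur earlier in that sweep. Hence for $M\le3$ every fair order has bounded type, with $D=2$. For any $M$, so does every order that visits the indices cyclically with arbitrary run lengths.

Suppose (C1) holds. Then (C2) follows from $\sum|\alpha_{k+1}-\alpha_k|<\infty$: summing
$$\alpha_k\le\frac1K\sum_{j=k}^{k+K-1}\alpha_j+\sum_{j=k}^{k+K-2}|\alpha_{j+1}-\alpha_j|$$
over $S$ gives $\sigma_K\le1/K$. Similarly, $\alpha_{k+1}/\alpha_k\to1$ gives $\sigma_K\le2/K$. The sequence with $\alpha_{j^2}=1/j$ and all other terms zero satisfies (C1) but not (C2).

## 3. Main Results

**Algorithm 5.** Let $S_l:W\to W$ be nonexpansive and $F_l:W\to H$ be $\varepsilon_l$-inverse strongly monotone, with $\mathcal F\ne\emptyset$. Let $g:W\to W$ be a $\beta$-contraction, and let $G$ be bounded, linear and self-adjoint with $\langle Gx,x\rangle\ge\bar\zeta\|x\|^2$. Assume that
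$$\zeta>0,\quad \mu:=\bar\zeta-\zeta\beta>0,\quad 0<\theta_l<2\varepsilon_l,\quad 0<b\le b_{p,i}\le1-b,\quad 0\le c_p\le c<1 .$$
Put $U_l=P_W(I-\theta_lF_l)$. Given a fair order, weights $a_p\ge0$ and $s_1\in W$, define $t_{p,i}$ as in (2) and set
$$w_p=U_{l(p)}t_{p,l(p)},\qquad v_p=c_ps_p+(1-c_p)w_p,\qquad s_{p+1}=P_W\big[v_p+a_p(\zeta g(s_p)-Gw_p)\big].$$

This is (2), with a final projection that keeps the iterates in $W$. Scheme (1) with firmly nonexpansive $T_l$ is the case $W=H$, $S_l=G=I$, $F_l=I-T_l$, $\theta_l=\zeta=1$, $c_p=0$, $g\equiv u$.

The mapping $\Phi=G-\zeta g$ is Lipschitz and $\mu$-strongly monotone. So there is a unique $q\in\mathcal F$ with
$$\langle\Phi q,z-q\rangle\ge0\qquad(z\in\mathcal F).$$
Write
$$E_p=\|s_p-q\|^2,\qquad C_l=\operatorname{Fix}U_l\cap\bigcap_{i\le l}\operatorname{Fix}S_i,\qquad r_p=\|s_p-U_{l(p)}s_p\|+\sum_{i\le l(p)}\|s_p-S_is_p\| .$$
Then $\bigcap_lC_l=\mathcal F$. The letter $C$ without a subscript denotes constants.

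**Lemma 6.** *If $a_p\to0$, then $(s_p)$ is bounded, and there is $\kappa>0$ such that, for $z\in C_{l(p)}$,*
$$\|v_p-z\|^2\le\|s_p-z\|^2-2\kappa r_p^2,\qquad\|v_p-s_p\|\le r_p,\qquad\|s_{p+1}-v_p\|\le Ca_p. \tag{3}$$
*Moreover, for all large $p$,*
$$E_{p+1}\le(1-\mu a_p)E_p+2a_p\langle\Phi q,q-s_p\rangle+Ca_p^2. \tag{4}$$

*Proof.* Let $l=l(p)$. The point $t=t_{p,l}$ is a convex combination of $s_p,S_1s_p,\dots,S_ls_p$ with coefficients at least $b^M$. Hence
$$\|t-z\|^2\le\|s_p-z\|^2-b^{2M}\sum_{i\le l}\|s_p-S_is_p\|^2 .$$
Also $\|t-s_p\|\le\sum_{i\le l}\|s_p-S_is_p\|$ and $\|s_p-U_ls_p\|\le2\|s_p-t\|+\|t-U_lt\|$. Lemma 2(b), convexity and $c_p\le c$ now give the first inequality in (3). The second follows from $\|w_p-s_p\|\le\|t-s_p\|+\|U_ls_p-s_p\|\le r_p$.

Put $D_p=\Phi s_p+G(w_p-s_p)$, so that $s_{p+1}=P_W(v_p-a_pD_p)$. Since $\|w_p-q\|$ and $\|v_p-q\|$ are at most $\sqrt{E_p}$, we have $\|D_p\|^2\le C(1+E_p)$ and
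$$\langle D_p,v_p-q\rangle\ge\mu E_p+\langle\Phi q,s_p-q\rangle-Cr_p(1+\sqrt{E_p}).$$
Expand $\|v_p-a_pD_p-q\|^2$ and absorb the term containing $a_pr_p$ into $-2\kappa r_p^2$. This gives
$$E_{p+1}\le(1-2\mu a_p)E_p+2a_p\langle\Phi q,q-s_p\rangle+Ca_p^2(1+E_p),$$
which implies (4). From (4) we get $E_{p+1}\le(1-\mu a_p/2)E_p+Ca_p$ for large $p$, so $(s_p)$ is bounded. The last inequality in (3) follows because $v_p\in W$. ∎

By (3), there is a constant $A$ with $E_{p+1}+\kappa r_p^2\le E_p+Aa_p$ for all $p$. Define the *loss* of the $k$th sweep by
$$d_k=E_{p_k}-E_{p_{k+1}}+A\alpha_k\ge0 .$$

**Lemma 7.** *Let the order have bounded type and let $\alpha_k\to0$. Let $V\supset\mathcal F$ be weakly open, and call a sweep bad if $s_p\notin V$ for some $p$ in it. There is an integer $B$ with the following property. For every $K$ there is $\eta>0$ such that any $K$ sufficiently late consecutive sweeps, each of loss at most $\eta$, include at most $B$ bad ones.*

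*Proof.* Let $R^2=\sup E_p$. By weak compactness there is $\tau>0$ such that $V$ contains every $y$ with $\|y-q\|\le R$ and $\max_l\operatorname{dist}(y,C_l)\le\tau$. Put $L=2(D+M+1)$ and take $B\ge LR^2/\tau^2$.

Suppose the claim fails for some $K$. Then there is a sequence of stretches of $K$ sweeps, moving to infinity, with losses tending to zero and with more than $B$ bad sweeps each. On these stretches the total weight, the oscillation of $E_p$, and the maxima of $r_p$ and $\|s_{p+1}-s_p\|$ all tend to zero.

In each sweep, mark the first step of each piece, one step using each index, and, if the sweep is bad, one step with $s_p\notin V$. After each such mark, also mark the first later step of the same piece that has a different index, if there is one. There are at most $L$ marks per sweep. Pass to a subsequence along which the number of marks, their roles, their indices, and the sets of indices used between them are constant. We may also assume that the iterates at the $i$th mark converge weakly, to $y^i$.

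By Lemma 2(a), $y^i\in C_l$ if $l$ is used at the $i$th mark or at the preceding step. We claim that
$$y^i\in C_l\ \text{ for every }l\text{ used from mark }i\text{ up to, but not including, mark }i+1. \tag{5}$$
After a mark of the first kind, only one index is used before the next mark. At a mark of the second kind, $y^i$ lies in both sets belonging to the piece. This proves (5).

Let $p<p'$ be the times of marks $i$ and $i+1$. By (3) and (5),
$$\|s_{p'}-y^i\|^2\le\|s_p-y^i\|^2+o(1).$$
Expand about $q$ and use $E_{p'}-E_p\to0$. We obtain $\langle y^{i+1}-y^i,y^i-q\rangle\ge0$, that is,
$$\|y^{i+1}-y^i\|^2\le\|y^{i+1}-q\|^2-\|y^i-q\|^2 .$$
Therefore $\sum_i\|y^{i+1}-y^i\|^2\le R^2$.

A bad sweep has a limit $y^i\notin V$. This limit is farther than $\tau$ from some $C_l$, and hence from another limit belonging to the same sweep. By the Cauchy–Schwarz inequality, that sweep contributes more than $\tau^2/L$ to the sum. So there are at most $B$ bad sweeps, a contradiction. ∎

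**Theorem 8.** *In Algorithm 5, suppose that $M\le3$, or more generally that the order has bounded type. If (C1) and (C2) hold, then $s_p\to q$ strongly.*

*Proof.* Fix $\epsilon>0$ and apply Lemma 7 with $V=\{x:\langle\Phi q,q-x\rangle<\epsilon\}$. Using (C1), divide the late sweeps into consecutive intervals $I_n$ with total weights in $[1/2,1]$. The losses in each $I_n$ sum to at most a constant $C$.

Fix $K$ and the corresponding $\eta$, and cut $I_n$ into consecutive groups of $K$ sweeps. Discard the incomplete last group and the at most $C/\eta$ groups that contain a loss exceeding $\eta$. Since $\alpha_k\to0$, the discarded weight tends to zero as $n\to\infty$.

Every remaining group has at most $B$ bad sweeps. Sort these by their rank within the group and by the parity of the group. This divides them into at most $2B$ sets, each $K$-separated. So the total weight of the bad sweeps in $I_n$ has upper limit at most $2B\sigma_K$. As $B$ does not depend on $K$, (C2) shows that this weight tends to zero.

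Let $X_n$ be the value of $E_p$ at the start of $I_n$. By (4),
$$X_{n+1}\le e^{-\mu/2}X_n+2\epsilon+o(1),$$
and $E_p\le X_n+2\epsilon+o(1)$ throughout $I_n$. Hence $\limsup E_p\le2\epsilon+2\epsilon/(1-e^{-\mu/2})$. Let $\epsilon\to0$. ∎

We turn to the converse results. In the next two statements, the labels $l=1,2,3$ are read modulo $3$.

**Lemma 9.** *There are a separable Hilbert space $Y$, vectors $y_0=0$, $y_1\ne0$, $y_2,\dots$ of norm at most $1/4$, and vectors $n_1,n_2,n_3$ with sum zero, such that the following hold for $\Gamma_l=\{y_j:j\equiv l\text{ or }j\equiv l-1\}$.*

(a) *$y_i\neq y_{i-1}$ and $\langle y_i-y_{i-1},y\rangle\ge0$ for all $i\ge1$ and $y\in\Gamma_i$. Also $\langle y_1,y_j\rangle\ge0$ for all $j$.*

(b) *Each $y_j$ is orthogonal to all but finitely many $y_i$, and $y_i\rightharpoonup0$.*

(c) *$\langle n_l,y_j\rangle>0$ whenever $j\ge1$ and $y_j\in\Gamma_l$.*

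*Proof.* *A coarse polygon.* Let $\phi(t)=\frac{\sqrt3}2(1-|t|/2)_+$. In $L^2(\mathbb R)$ we have $\|\phi\|=1$ and $\|\phi'\|\le1$. The function $\chi(\tau)=\langle\phi,\phi(\cdot-\tau)\rangle$ is nonnegative, has compact support, and satisfies $\chi(\tau)\ge1-\tau^2/2$. It is nonincreasing for $\tau\ge0$, because $\phi$ is a mixture of indicators of symmetric intervals.

Put $\tau_1=0$, $R_1=1$, $\tau_{m+1}=\tau_m+1/m$ and $R_{m+1}=(1+2/m^2)R_m$. Set $\phi_m=R_m\phi(\cdot-\tau_m)$ and $\Delta_m=\phi_{m+1}-\phi_m$. The $\phi_m$ are bounded, have nonnegative inner products, and each is orthogonal to all but finitely many of the others. Moreover,
$$\langle\Delta_m,\phi_k\rangle\ge0\quad(k\ge m),\qquad\text{strictly for }k=m,m+1,m+2. \tag{6}$$
For $k=m$ this follows from $(1+2/m^2)(1-1/(2m^2))>1$. For $k>m$ the inner product is at least $R_k(R_{m+1}-R_m)\chi(\tau_k-\tau_{m+1})$.

*Subdivision and perturbation.* We choose large integers $N_m$ successively. Put $I_1=1$ and $I_{m+1}=I_m+N_m$, and call $[I_m,I_{m+1})$ *stage $m$*. Let $Z$ be a Hilbert space with orthonormal basis consisting of vectors $f_i$ and $k_{m,l}$. For $i$ in stage $m$, write $N=N_m$ and define $y_i=z_i+\omega_i\in L^2(\mathbb R)\oplus Z$ by
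$$\lambda_i=\frac{i-I_m}{N},\qquad z_i=\phi_m+\lambda_i\Delta_m,\qquad\omega_i=N^{-2/3}k_{m,i+2}+N^{-1}f_i+\pi_i .$$

To define $\pi_i$, let $[n]$ be the multiple of $3$ nearest to $n$. For $1\le j<I_m$, let $\lambda_{ij}$ be the point of $[0,1]$ nearest to
$$\frac{[i-j]-I_m}{N-I_m-1}.$$
The vectors $\omega_j$, $1\le j<I_m$, are linearly independent because of their $f_j$-components. Let $\pi_i$ be the element of their span with $\langle\pi_i,\omega_j\rangle=(\lambda_{ij}-\lambda_i)\langle\Delta_m,z_j\rangle$ for all these $j$. Then
$$\langle y_i,y_j\rangle=\langle\phi_m+\lambda_{ij}\Delta_m,z_j\rangle\qquad(1\le j<I_m\le i<I_{m+1}). \tag{7}$$

At $i=I_m$ we have $\lambda_{ij}=0$ and $\pi_i=0$. At $i=I_{m+1}-1$ we have $\lambda_{ij}=1$. Also $|\lambda_{ij}-\lambda_i|\le C/N$ and $\|\pi_i\|\le C/N$, where $C$ does not depend on $N$. So for large $N$ we have $\|\omega_i\|\le2N^{-2/3}\le1$.

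*Proof of (a).* The inequality $\langle y_1,y_j\rangle\ge0$ follows from (7) beyond stage $1$, and from $\langle z_1,z_j\rangle\ge1$ within stage $1$. This also settles $i=1$. Let $i\ge2$, $j\ge1$ and $i-j\equiv0$ or $1$. Then
$$[i-j]=[i-1-j],\qquad[j-i]=[j-i+1].$$
Let $m$ be the stage of $i-1$, so that $z_i-z_{i-1}=\Delta_m/N_m$. Put $Q=\langle y_i-y_{i-1},y_j\rangle$. There are four cases.

1. *$j$ precedes stage $m$.* Then $Q=0$ by (7). For $i=I_{m+1}$ we use the endpoint values of $\lambda_{ij}$.
2. *$j$ is in stage $m$.* Then $Q\ge\langle\Delta_m,z_j\rangle/N_m-8N_m^{-4/3}$; note that $\omega_i\perp\omega_j$ if $i=I_{m+1}$. By (6), $Q>0$ for large $N_m$.
3. *$j$ is in a stage $m'>m$ and $i<I_{m'}$.* By (7) and (6), $Q=\langle\phi_{m'}+\lambda_{ji}\Delta_{m'},\Delta_m\rangle/N_m\ge0$.
4. *$i=I_{m+1}$ and $j$ is in stage $m+1$.* Then $Q\ge\langle\Delta_m,z_j\rangle/N_m-4N_{m+1}^{-2/3}$. By (6), $Q>0$ for large $N_{m+1}$.

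*Proof of (b) and (c).* The orthogonality in (b) follows from (7). Put
$$n_l=\sum_m2^{-m}(k_{m,1}+k_{m,2}+k_{m,3}-3k_{m,l}).$$
If $y_i\in\Gamma_l$ is in stage $m$, then $i+2\not\equiv l$. Hence $\langle n_l,y_i\rangle\ge2^{-m}N_m^{-2/3}-C/N_m$, which is positive for large $N_m$.

Each $N_m$ is subject to finitely many lower bounds, determined by the earlier stages. Finally, rescale the bounded sequence $(y_i)$, let $Y$ be its closed span, and project the $n_l$ onto $Y$. Then $y_i\rightharpoonup0$ by the orthogonality in (b). ∎

**Proposition 10.** *Let $\dim H=\infty$ and $\mathcal J=\{5,8,11,\dots\}$. There are $u\in H\setminus\{0\}$ and integers $K_J$, $J\in\mathcal J$, with the following property. Given any numbers $\eta_J>0$, there are $J_1<J_2<\cdots$ in $\mathcal J$ and firmly nonexpansive $T_1,T_2,T_3:H\to H$ that fix $0$, such that $\langle u,z\rangle\le0$ for every common fixed point $z$. For each $n$, with $J=J_n$, there are also a word $l_1\cdots l_m$ and a path $x_0,\dots,x_m$ in the closed unit ball such that:*

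(a) *$\sum_i\|T_{l_i}x_{i-1}-x_i\|\le\eta_J$, and $\|T_lx_0-x_0\|\le\eta_J$ for $l=1,2,3$.*

(b) *The word contains all three indices, has at most $K_J$ runs, and begins $1\cdots12$. If $i^*$ is the position of this $2$, then $\langle u,x_{i^*}\rangle\ge\|u\|^2/2$.*

(c) *$\langle u,x_i\rangle\ge-1/J$ for all $i$. As $n\to\infty$, the norms $\|x_i\|$ tend to a common limit, uniformly in $i$.*

*We may require either that every path end at its own initial point (the closed case), or that every path end at the initial point of the next one (the open case).*

*Proof.* Embed the space $Y$ of Lemma 9 in $H$ with infinite codimension, and put $u=y_1$ and $\rho(y)=(1-\|y\|^2)^{1/2}$. We use three kinds of smooth arcs on the unit sphere. Below, $y,d\in Y$, and $e,e'$ are orthonormal vectors orthogonal to $Y$.

* A *slide* along $e$ with increment $d$ is the integral curve of $x'=\langle x,e\rangle d-\langle x,d\rangle e$ from $y+\rho(y)e$ to $y+d+\rho(y+d)e$. Its $Y$-component traverses the segment $[y,y+d]$. When that component is $\bar y$, the velocity is $\rho(\bar y)d-\langle\bar y,d\rangle e$. All our segments lie in the ball of radius $1/2$, so a slide takes time at most $2$.
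* A *turn* at $y$ from $e$ to $e'$ is $y+\rho(y)(e\cos t+e'\sin t)$, $0\le t\le\pi/2$.
* A *rest* is a constant arc.

Each arc is an integral curve of a skew-symmetric operator.

*Step 1: the excursions.* For $J\in\mathcal J$, put $\nu_l=\lambda n_l-y_J/3$. By Lemma 9(b),(c), we can take $\lambda$ so large that $\nu_l\ne0$ and $\langle\nu_l,y\rangle\ge0$ on $\Gamma_l$. We have $\sum_l\nu_l=-y_J$. Since $y_J\in\Gamma_2\cap\Gamma_3$, it follows that $\langle\nu_1,y_J\rangle\le0$. Choose $N$ with $\sum_l\|\nu_l\|/N\le1/J$, and put $K_J=J+3N+2$.

The $n$th excursion has $J=J_n$, to be chosen later. It has its own orthonormal vectors $e_1,\dots,e_{J+1},e$, orthogonal to $Y$ and to those of all other excursions. It starts at $e_1$ and traverses the following arcs. Each arc carries an index and a class number, which will determine its speed.

1. For $j=1,\dots,J$ in turn: the slide along $e_j$ from $y_{j-1}$ to $y_j$ (class 4), then the turn at $y_j$ from $e_j$ to $e_{j+1}$ (class 5). Both have index $j$ modulo $3$.
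2. The turn at $y_J$ from $e_{J+1}$ to $e$, with index $1$ (class 1).
3. $N$ repetitions of three slides along $e$, with increments $\nu_2/N,\nu_3/N,\nu_1/N$ and indices $2,3,1$ (class 2). These take the $Y$-component from $y_J$ to $0$, keeping it within $1/J$ of $[0,y_J]$.
4. The turn at $0$ from $e$ to $e_*$, with index $1$ (class 3). Here $e_*$ is the vector $e_1$ of this excursion in the closed case, and of the next excursion in the open case.

We also add to class 5 two rests at $e_1$, with indices $2$ and $3$. They are not traversed.

*Step 2: signs.* Order all classes first by excursion and then by class number. Let $\gamma,\tilde\gamma$ be arcs with the same index $l$, evaluated at arbitrary times. We claim that
$$\langle\gamma',\tilde\gamma\rangle+\langle\tilde\gamma',\gamma\rangle\ge0\quad\text{if they are in the same class}, \tag{8}$$
$$\langle\gamma',\tilde\gamma\rangle\ge0\quad\text{if the class of }\gamma\text{ is earlier}, \tag{9}$$
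with one exception to (9), described below.

For a single arc, and within class 2, (8) follows from skew-symmetry. In the remaining cases we show $\langle\gamma',\tilde\gamma\rangle\ge0$, according to the class of $\gamma$. Note that in classes 3, 4 and 5 the $Y$-component of an arc with index $l$ is a nonnegative combination of elements of $\Gamma_l$.

* *Class 1.* The velocity lies in the span of $e_{J+1}$ and $e$, and has nonnegative $e$-coordinate. The other arcs with index $1$ have zero $e_{J+1}$-coordinate, because $J\equiv2$. Their $e$-coordinate is nonnegative.
* *Class 2.* The velocity is $(\rho(y)\nu_l-\langle y,\nu_l\rangle e)/N$. Against arcs with zero $e$-coordinate, use $\langle\nu_l,\Gamma_l\rangle\ge0$. The only later arc involving $e$ is the turn in class 3, which has index $1$. On the class 2 slides with index $1$ we have $y=ty_J-t'\nu_1$ with $t,t'\ge0$. Hence $\langle y,\nu_1\rangle\le0$, as required.
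* *Class 3.* The velocity is $-e\sin t+e_*\cos t$. Later arcs have zero $e$-coordinate and nonnegative $e_*$-coordinate.
* *Class 4.* The velocity is $\rho(y)d-\langle y,d\rangle e_j$, where $d=y_j-y_{j-1}$. Against arcs with zero $e_j$-coordinate, use Lemma 9(a). The only other arc to consider is the turn at $y_j$. It gives $\rho(y)\langle d,y_j\rangle-\rho(y_j)\langle d,y\rangle\cos t$. This is nonnegative, because $0\le\langle d,y\rangle\le\langle d,y_j\rangle$ and $\|y\|\le\|y_j\|$ on the segment.
* *Class 5.* The velocity is orthogonal to all other arcs with the same index in this or a later class.

The exception occurs when $\tilde\gamma$ is in class 1 or 2 of a later excursion, with parameter $\tilde J$. Its $Y$-component then lies within $1/\tilde J$ of $[0,y_{\tilde J}]$. Since $y_{\tilde J}\rightharpoonup0$, inequality (9) holds up to an error that tends to zero as $\tilde J\to\infty$, uniformly over the arcs $\gamma$ of a fixed excursion.

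*Step 3: the mappings.* We choose successively $J_n$, a small $\delta_n>0$, and small step sizes $h$ for the five classes of excursion $n$. Take $\delta_n$ decreasing, with $\sum\delta_n\le1/50$. Take $J_n$ so large that the errors in (9) against each earlier excursion $n'$ are at most $\delta_{n'}^2/2$. Give class $i$ of excursion $n$ the radius
$$r=1-5\sum_{n'<n}\delta_{n'}-(i-1)\delta_n\in[0.9,1].$$
Let $\mathcal A_l$ consist of $(0,0)$ and all pairs
$$(x,v)=\big(r\gamma(t),\ hr(\delta\gamma(t)-\gamma'(t))\big), \tag{10}$$
where $\gamma$ has index $l$ and $r,h,\delta$ are its parameters.

We check that $\mathcal A_l$ is monotone, using $\gamma'\perp\gamma$. First, $\langle x,v\rangle=hr^2\delta>0$. For two pairs in the same class, (8) gives
$$\langle x-\tilde x,v-\tilde v\rangle=hr^2\big(\delta\|\gamma-\tilde\gamma\|^2+\langle\gamma',\tilde\gamma\rangle+\langle\tilde\gamma',\gamma\rangle\big)\ge0 .$$
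If $(\tilde x,\tilde v)$ is in a later class, then $r-\tilde r\ge\delta$, so
$$\langle x-\tilde x,v-\tilde v\rangle\ge hr\big(\delta(r-\tilde r)-\delta^2/2\big)-2\|\tilde v\|\ge h\delta^2/4-2\|\tilde v\| .$$
This is nonnegative if each step size is small enough compared with the parameters of the finitely many earlier classes. Let $T_l$ be the mapping that Lemma 2(c) associates with $\mathcal A_l$.

*Step 4: the paths.* Take each step size smaller than the durations of the arcs in its class. Sample each traversed arc $r\gamma$ at the times $h,2h,\dots$, label these steps with its index, and concatenate. Let $x_0$ be the initial point of the first scaled slide. Replace the last point by the prescribed endpoint.

For the pair (10) we have $T_l(x+v)=x$. Hence
$$\|T_l(r\gamma(t-h))-r\gamma(t)\|\le\|r\gamma(t-h)-x-v\|\le h\delta+h^2\max\|\gamma''\| .$$
Each junction between arcs, and the final replacement, adds an error of order $\delta_n+\max h$. The number of arcs and the bounds on their derivatives depend only on $J$. So the total error is at most $C(J)(\delta_n+\max h)$, which we make smaller than $\eta_J$.

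The point $x_0$ is within $\delta_n$ of the first component of a pair (10) for each index, by the first slide and the two rests. As $\|T_lx-x\|\le\|v\|$ for such a pair, the rest of (a) follows in the same way. Parts (b) and (c) follow from the construction, Lemma 9(a), and $\langle y_1,y_2\rangle\ge\|y_1\|^2$.

*Step 5: common fixed points.* If $T_lz=z$, firm nonexpansiveness gives $\langle v,x-z\rangle\ge0$ for the pairs (10). Thus $\langle\gamma',z\rangle\ge-\delta(1+\|z\|)$ along the arcs with index $l$.

Let $z$ be a common fixed point. Integrate over the $j$th slide in class 4 of excursion $n$, and let $n\to\infty$. The vectors $e_j$ of the different excursions tend weakly to zero, so $\langle y_j-y_{j-1},z\rangle\ge0$ for every $j$. Therefore $\langle u,z\rangle\le\langle y_j,z\rangle\to0$. ∎

Both converse theorems use the following observation. Consider (1) with nonexpansive mappings that fix $0$, with $a_p\in[0,1]$ and $\sum a_p=\infty$. Assume that $\langle u,z\rangle\le0$ for all common fixed points $z$. We have
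$$\|s_{p+1}\|^2\le(1-a_p)\|s_p\|^2+2a_p\langle u,s_{p+1}\rangle .$$
So if $s_p$ converges weakly to a common fixed point, then $s_p\to0$ by Lemma 2(d).

In that case, let $x_p,x_{p+1}$ be any points of norm at most $2$, and put $\epsilon_p=\|T_{l(p)}x_p-x_{p+1}\|$. Then
$$\begin{aligned}\|s_{p+1}-x_{p+1}\|^2&\le\|T_{l(p)}s_p-x_{p+1}\|^2+2a_p\langle u-T_{l(p)}s_p,\ s_{p+1}-x_{p+1}\rangle\\&\le\|s_p-x_p\|^2+C\epsilon_p-2a_p\big(\langle u,x_{p+1}\rangle-o(1)\big),\end{aligned}\tag{11}$$
where $C$ and $o(1)$ do not depend on the chosen points.

**Theorem 11.** *Let $M\ge4$ and $\dim H=\infty$. There are firmly nonexpansive $T_1,\dots,T_M:H\to H$ with a common fixed point, a vector $u$, and a fair order with the following properties.*

(a) *For every $s_1$ and every $(a_p)\subset[0,1]$ with $\sum a_p=\infty$, the sequence (1) does not converge, even weakly, to any common fixed point.*

(b) *All common fixed points satisfy $\langle u,z\rangle\le0$. However, for some $s_1$, the orbit $s_{p+1}=T_{l(p)}s_p$ satisfies $\langle u,s_p\rangle\ge1/2$ for all $p$.*

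*Proof.* Write $H=H_0\oplus\mathbb R$. Apply the open case of Proposition 10 in $H_0$ with $\eta_J=2^{-J}$, and call the resulting vector and mappings $u_0$ and $T_l^0$. Put $T_l(x,t)=(T_l^0x,t)$ for $l\le3$. For $l\ge4$, let $T_l$ be the projection onto the half-space
$$\{(x,t):\langle u_0,x\rangle\ge t\|u_0\|^2/2\}.$$
Let $u=(0,1)$. The origin is a common fixed point. Every common fixed point $(x,t)$ has $\langle u_0,x\rangle\le0$, and therefore $t\le0$.

Concatenate the words, inserting $4,\dots,M$ after position $i^*$ of each one. This order is fair. Concatenate the paths and lift them to height $t=1$. By Proposition 10(b), the inserted projections fix the current point, so the path can pause during those steps.

We obtain points $x_p$ with $\langle u,x_p\rangle=1$ and $\sum\epsilon_p<1/2$. By nonexpansiveness, the orbit starting at $x_1$ stays within $1/2$ of $(x_p)$. This proves (b). If (a) failed, summing (11) would give $\|s_p-x_p\|^2\to-\infty$. ∎

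**Theorem 12.** *Let $M=3$, $\dim H=\infty$, and let $\alpha_k\in[0,1]$ satisfy $\sum\alpha_k=\infty$. The following are equivalent.*

(i) *Condition (C2) holds.*

(ii) *Algorithm 5 converges strongly to $q$ for all admissible data, all fair orders, and all weights with sweep totals $\alpha_k$.*

(iii) *Scheme (1), with weight $\alpha_k$ at the last step of the $k$th sweep and $0$ elsewhere, converges weakly to a common fixed point for all $u$, $s_1$, all fair orders, and all triples of firmly nonexpansive mappings having a common fixed point.*

*Proof.* Taking $S$ to be a singleton shows that (C2) implies $\alpha_k\to0$. So (i) implies (ii) by Theorem 8, and (iii) is a special case of (ii).

Suppose (C2) fails. Since $\sigma_K$ is nonincreasing, there is $\sigma>0$ with $\sigma_K>\sigma$ for all $K$. For each $J\in\mathcal J$, choose a finite $K_J$-separated set $\Sigma_J$ of weight at least $\sigma$ such that $I_J=[\min\Sigma_J,\max\Sigma_J]$ has weight at most $1$. Choose these intervals disjoint and increasing in $J$. Apply the closed case of Proposition 10 with $\eta_J=1/(J|I_J|)$.

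We build the order sweep by sweep. Outside the intervals $I_{J_n}$, every sweep is $1,2,3$. Let $J=J_n$. At the start of each sweep $k\in\Sigma_J$, write the index $3$ and then the $n$th word. Sweep $k$ is then $3,1,\dots,1,2$, and it ends at position $i^*$ of the word.

The word has at most $K_J$ runs, so it meets at most $K_J$ sweeps. Complete the last of these with its missing indices, and add sweeps $1,2,3$ until the next element of $\Sigma_J$. Stop this procedure at the end of sweep $\max\Sigma_J$.

During $I_J$, let $x_p$ follow the $n$th path while the word is being read, and stay at its initial point otherwise. The errors $\epsilon_p$ sum to at most $4|I_J|\eta_J=4/J$.

Suppose (1) converged weakly to a common fixed point. Then $s_p\to0$. By Proposition 10(c), the values of $\|s_p-x_p\|^2$ at the two ends of $I_J$ differ by $o(1)$ as $n\to\infty$. Summing (11) over $I_J$ and using Proposition 10(b),(c), we obtain
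$$0\le-\sigma\|u\|^2+o(1).$$
This is impossible, so (iii) fails. ∎

## 4. Numerical Example

Let $H=\mathbb R$, $T_1=T_2=I$, $T_3=0$ and $u=1$, so that $\mathcal F=\{0\}$. With $a_p=1/(p+1)$ and the fixed index $l=1$, scheme (1) converges to $1$.

Now let $l(p)=3$ for $p=4,8,16,\dots$. For all other $p$, let $l(p)$ be $1$ or $2$ according as $p$ is odd or even. The $k$th sweep ends at $p=2^{k+1}$.

With $a_p=1/(p+1)$, we get $s_p=1-2^j/p$ for $2^j<p\le2^{j+1}$ and $j\ge2$. Thus the sequence does not converge, although these weights satisfy the conditions of [8]. With weight $1/(k+1)$ at the end of the $k$th sweep and $0$ elsewhere, $s_p=1/(k+1)$ throughout the next sweep. This tends to $0$, as Theorem 8 predicts.

| $p$ | 8 | 16 | 32 | 64 | 128 |
|---|---|---|---|---|---|
| $s_p$, weights attached to steps | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $s_p$, weights attached to sweeps | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 |

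## 5. Application

Lemma 7 also applies when the viscosity term is absent. It then yields a mean ergodic theorem for unrestricted products.

**Theorem 13.** *In Algorithm 5, let $a_p\equiv0$. Suppose that $M\le3$, or more generally that the order has bounded type. There is $s_*\in\mathcal F$ with the following property. For each weak neighbourhood $U$ of $s_*$ there is $B$ such that, for every $K$, at most $B$ of any $K$ sufficiently late consecutive sweeps contain an iterate outside $U$. In particular,*
$$\frac1n\sum_{k=1}^ns_{p_k}\rightharpoonup s_* .$$

*Proof.* By (3), $\|s_p-z\|$ is nonincreasing for every $z\in\mathcal F$. Hence $d_k\to0$. Let $\Omega$ be the weakly compact set of weak cluster points. If $z,z'\in\Omega\cap\mathcal F$, then $\langle s_p,z-z'\rangle$ converges, which forces $z=z'$.

A weakly compact set and a disjoint weakly closed set have disjoint weakly open neighbourhoods. If $\Omega\cap\mathcal F$ were empty, all late sweeps would therefore be bad for some $V\supset\mathcal F$. This contradicts Lemma 7 with $K>B$. So $\Omega\cap\mathcal F=\{s_*\}$.

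Given a weakly open $U\ni s_*$, take disjoint weakly open sets $V\supset\mathcal F$ and $V'\supset\Omega\setminus U$. All late iterates lie in $U\cup V'$. So a late iterate outside $U$ is outside $V$, and Lemma 7 gives the first assertion. The exceptional sweeps have density zero and the iterates are bounded, so the averages converge weakly. ∎

For metric projections, one more set is allowed.

**Theorem 14.** *Let $T_l=P_{C_l}$, $l=1,\dots,4$, where the closed convex sets $C_l\subset H$ have nonempty intersection $\mathcal F$, and let the order be fair. Under (C1) and (C2), scheme (1) converges strongly to $P_{\mathcal F}u$. If $a_p\equiv0$, the conclusions of Theorem 13 hold.*

*Proof.* Bounded type was used only to choose boundedly many marks per sweep satisfying (5). We give another choice.

If only the index $l$ is used in $[p,p')$, induction gives $\|s_{p'}-P_{C_l}s_p\|\le C\sum_{p\le i<p'}a_i$. So on the stretches considered in Lemma 7, the displacement over any run tends to zero.

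Mark the first and last steps of each sweep, one use of each index, and a step witnessing badness when there is one. Counting from each such mark, also mark the first steps of that sweep at which a second and a third index appear, if they do.

At a second appearance, the weak limit lies in both sets concerned. The run just before a third appearance began with a change between the first two indices, and its displacement tends to zero. So the weak limit at a third appearance lies in all three sets. Only three indices occur before the last step of a sweep, which is marked. Hence (5) holds, and the proofs of Lemma 7 and Theorems 8 and 13 apply unchanged. ∎

**Remark 15.** Theorem 11(b) shows that Theorem 13 fails for four firmly nonexpansive mappings in a general fair order, whatever averaging is used: the closed convex hull of that orbit contains no common fixed point. The mappings in our counterexamples are not all projections, and we do not claim that the number four in Theorem 14 is optimal. The counterexamples also keep $c_p=0$. They show that the viscosity weights alone cannot compensate for the order, and do not rule out methods that skip steps or store earlier iterates.

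## References

[1] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.* 73 (1967), 957–961.

[2] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Arch. Math.* 58 (1992), 486–491.

[3] H. H. Bauschke, "The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space," *J. Math. Anal. Appl.* 202 (1996), 150–159.

[4] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *J. Math. Anal. Appl.* 241 (2000), 46–55.

[5] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," *Stud. Comput. Math.* 8 (2001), 473–504.

[6] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *J. Math. Anal. Appl.* 318 (2006), 43–52.

[7] W. Takahashi and M. Toyoda, "Weak convergence theorems for nonexpansive mappings and monotone mappings," *J. Optim. Theory Appl.* 118 (2003), 417–428.

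[8] S. Husain and N. Singh, "An iterative method for finding common solution of the fixed point problem of a finite family of nonexpansive mappings and a finite family of variational inequality problems in Hilbert space," *J. Appl. Math.* (2019).

[9] S. A. Hirstoaga, "Iterative selection methods for common fixed point problems," *J. Math. Anal. Appl.* 324 (2006), 1020–1035.

[10] A. Gibali, S. Reich, and R. Zalas, "Outer approximation methods for solving variational inequalities in Hilbert space," *Optimization* 66 (2017), 417–437.

[11] A. Cegielski, S. Reich, and R. Zalas, "Regular sequences of quasi-nonexpansive operators and their applications," *SIAM J. Optim.* 28 (2018), 1508–1532.

[12] I. Amemiya and T. Ando, "Convergence of random products of contractions in Hilbert space," *Acta Sci. Math. (Szeged)* 26 (1965), 239–244.

[13] E. Kopecká and V. Müller, "A product of three projections," *Studia Math.* 223 (2014), 175–186.

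[14] J. M. Dye and S. Reich, "Unrestricted iterations of nonexpansive mappings in Hilbert space," *Nonlinear Anal.* 18 (1992), 199–207.

[15] J. M. Dye, T. Kuczumow, P.-K. Lin, and S. Reich, "Convergence of unrestricted products of nonexpansive mappings in spaces with the Opial property," *Nonlinear Anal.* 26 (1996), 767–773.

[16] P. A. Borodin and E. Kopecká, "Weak limits of consecutive projections and of greedy steps," *Proc. Steklov Inst. Math.* 319 (2022), 56–63.

[17] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel J. Math.* 22 (1975), 81–86.

[18] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Anal.* 57 (2004), 35–61.

[19] H. H. Bauschke and T. T. Tung, "Cesàro means of firmly nonexpansive iterates need not converge strongly," arXiv:2605.25491 (2026).

[20] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

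[21] H.-K. Xu, "Iterative algorithms for nonlinear operators," *J. London Math. Soc.* 66 (2002), 240–256.
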